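\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,mathtools,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Limits of Adaptive Sensing for the Extended Delivery Time of a Cognitive Packet over a Markov Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A secondary packet that is interrupted by the primary user can resume only after a sensing operation finds the channel free. The distribution of its extended delivery time is known for periodic and for continuous sensing. We determine how much the probability of missing a deadline can be reduced by choosing the sensing instants adaptively. We consider a single packet with work-preserving transmission, one channel with exponential busy and idle periods, and perfect sensing with no limit on the peak sensing rate. Under a hard limit on the number of sensing operations, periodic sensing is exactly optimal. Under a limit on the expected number, it is not. For a long packet with $m$ expected interruptions, a deadline proportional to $m$, and any positive miss exponent below that of continuous sensing, the least expected number of operations is $Fm+Am^{1/3}+o(m^{1/3})$. Both constants are explicit, and $A$ involves the first zero of the Airy function. This gives the best miss exponent at every average budget. In particular, a finite average sensing rate gives the same exponent as continuous sensing, which no fixed sensing period does.
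\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{icensed} spectrum is idle for much of the time, and interweave cognitive radio lets a secondary user (SU) transmit during the idle periods of a primary user (PU). A long secondary packet is then sent in several pieces, with a wait after each return of the PU. The sum of the transmission time and these waits is the extended delivery time (EDT) \cite{Borgonovo}. A wait ends only when the SU senses the channel and finds it free, and each sensing operation consumes energy. In this paper, we ask how much sensing is needed to deliver a packet by a deadline with a prescribed reliability.

\subsection{Previous Work}

Usman, Yang and Alouini \cite{Usman} obtain the exact EDT distribution for work-preserving transmission over a Markov on/off channel, under continuous sensing and under sensing with a period $T_s$. They observe that the periodic distribution approaches the continuous one as $T_s\to0$. Non-work-preserving transmission is treated in \cite{Usman2}. We use the model of \cite{Usman}, and optimize over the sensing strategy that is fixed there.

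Sensing intervals have been optimized for other criteria. Kim and Shin \cite{Kim} select sensing periods to discover as many opportunities as possible. Mehanna and Sultan \cite{Mehanna} let the interval depend on the last outcome to increase throughput. Zhang and Shin \cite{Zhang} adapt the intervals to the busy-time distribution to detect the end of a busy period sooner. An energy--delay tradeoff for slotted access is studied in \cite{Habachi}. The work closest in spirit to ours is that of Chen, Tong and Zhao \cite{Chen}. They show that, under an average collision constraint, a transmitter that tracks its debt against a linear target has optimal effective bandwidth. Their problem is stationary and the sensing instants are fixed. We also track a target, but the deadline makes the best target curved. We know of no earlier bound on the EDT tail that covers all adaptive sensing policies with a given budget.

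Several ideas come from other areas. In channel coding, feedback can improve the error exponent greatly when a hard constraint on the length is relaxed \cite{Burnashev,Sahai}. Brownian motion conditioned to stay above a concave curve has cube-root fluctuations and a drift given by the logarithmic derivative of the Airy function, as shown by Ferrari and Spohn \cite{Ferrari}, building on Groeneboom \cite{Groeneboom}. Our policy uses this drift, and our test functions come from the logarithmic transformation of stochastic control \cite{Fleming}. A similar balance between a convex control cost and a linear holding cost governs the cost--delay tradeoff of controlled queues \cite{Berry,Qu}.

\subsection{Contribution}

For a single packet in the model of \cite{Usman}, we prove the following.
\begin{enumerate}
\item \emph{Hard budget.} If at most $n$ sensing operations are allowed, no adaptive or randomized policy meets a given deadline with higher probability than periodic sensing with a matched period. This holds for every packet length (Theorem~\ref{thm:hard}).
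\item \emph{Average budget.} For long packets, a proportional deadline, and a positive miss exponent below that of continuous sensing, we find the first two terms of the least expected number of operations (Theorem~\ref{thm:avg}). The lower bound holds for all policies, and an explicit policy matches both terms. That policy needs a rarely used mode whose sensing period tends to zero with the packet length.
\item \emph{Gain over periodic sensing.} We deduce the best miss exponent at each average budget, and the finite budget at which it reaches that of continuous sensing (Corollary~\ref{cor:rel}). For a deadline slightly above the mean EDT of periodic sensing, the periodic exponent is at most quadratic in the margin. The best exponent at the same average cost is at least linear.
\end{enumerate}

Section~\ref{sec:model} describes the model. Section~\ref{sec:edt} treats the two budgets, and Section~\ref{sec:app} compares the result with periodic sensing. Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

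\section{System Model and Problem Formulation}
\label{sec:model}

The PU alternates between independent exponential on and off periods with means $\lambda$ and $\mu$, and is in steady state when the packet arrives. The packet needs a fixed transmission time $T_{tr}$, and interrupted work is preserved. Once the SU has found the channel free, it transmits until the packet is complete or the PU returns. As in \cite{Usman}, the SU sees the PU state at the packet arrival and notices each interruption at once. We do not count these observations.

A \emph{waiting slot} begins at each interruption, and also at the arrival if the PU is then on. It ends at the first sensing operation that finds the PU off. Sensing is instantaneous and error-free. At the start of a waiting slot, and after each failed operation, a \emph{policy} chooses the interval $\tau\ge0$ to the next operation. The choice may be randomized and may depend on everything observed so far. We allow $\tau=\infty$, which drops the packet. The PU is known to be on when the choice is made, so the operation succeeds with probability
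\begin{equation}
p(\tau)=\frac{\mu}{\lambda+\mu}\left(1-e^{-\nu\tau}\right),\qquad \nu=\frac1\lambda+\frac1\mu .
\end{equation}
We write $\beta(\tau)=1-p(\tau)$, and note that $p'(0)=1/\lambda$.

We measure work in units of $\mu$, so the packet has size $m=T_{tr}/\mu$. By the strong Markov property, the interruptions form a unit-rate Poisson process on the work axis $[0,m]$. The sensing outcomes can be generated by comparing $p(\tau)$ with independent uniform variables that are independent of this process. Unless the packet is dropped, the number $K$ of waiting slots is the sum of a Poisson variable with mean $m$ and an independent Bernoulli variable with mean $\lambda/(\lambda+\mu)$.

Let $N$ be the number of sensing operations and $T_w$ the total waiting time, so that $T_{ED}=T_{tr}+T_w$. The deadline is $T_{tr}+s$, and the packet \emph{misses} it if $T_w>s$. A hard budget limits $N$, and an average budget limits $\Ex N$.

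We will often use a waiting slot that is sensed with a fixed period $\tau$. Its number of operations $M$ is geometric with parameter $p=p(\tau)$, and its duration is $D=\tau M$. Put $q=p-\tau p'$, which is positive by strict concavity. The mean duration $w=\tau/p$ satisfies $dw/d\tau=q/p^2$ and increases from $\lambda$ to $\infty$. We can therefore use $w$ as the parameter, and define
\begin{equation}
c(w)=\Ex M=\frac1p,\qquad v(w)=\Ex D^2=w^2(2-p).
\end{equation}
Since $p''=-\nu p'$, differentiation gives
\begin{equation}
\theta(w):=-c'(w)=\frac{p'}{q}>0,\qquad c''(w)=\frac{\nu p'p^3}{q^3}>0,\qquad \phi(w):=c(w)+w\theta(w)=\frac1q .
\label{eq:derivs}
\end{equation}
On any half-line $w\ge w_0>\lambda$, both $p$ and $q$ are bounded away from zero. Hence $\theta$, $c''$ and $|c'''|$ are bounded there and decay exponentially in $w$. Also $w^2\le v\le 2w^2$ and $v'=O(w)$. All logarithms are natural.

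\section{Extended Delivery Time under a Sensing Budget}
\label{sec:edt}

\subsection{Hard Budget}

Let $V(n,s)$ be a binomial variable with parameters $n$ and $p(s/n)$, independent of $K$.

\begin{theorem}
\label{thm:hard}
For every $m>0$, $s>0$, integer $n\ge1$, and every policy,
\begin{equation}
\Pr[T_w\le s,\ N\le n]\le \Pr[V(n,s)\ge K].
\label{eq:hard}
\end{equation}
Periodic sensing with $T_s=s/n$ attains equality.
\end{theorem}

\begin{proof}
We first treat fixed intervals by the standard pairwise averaging argument \cite{Marshall}. Let $\bar\tau=(\tau_1+\tau_2)/2$. The function $p$ is concave, and $\beta$ is log-convex because it is a positive constant plus an exponential. Therefore
\[
p(\tau_1)p(\tau_2)\le p(\bar\tau)^2,\qquad \beta(\tau_1)\beta(\tau_2)\ge\beta(\bar\tau)^2 .
\]
Thus averaging two intervals stochastically increases the number of successes in two independent trials. Given $n$ intervals with sum $s$, repeatedly average the largest and the smallest. Each step lowers the sum of squares by half the squared range, so all intervals converge to $s/n$. It follows that the number of successes for any $n$ fixed intervals with sum $s$ is stochastically at most $V(n,s)$.

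Now consider a deterministic rule that chooses each interval from the earlier outcomes. We claim that, for all $k$ and $s\ge0$, it obtains $k$ successes within $n$ trials and total time $s$ with probability at most $\Pr[V(n,s)\ge k]$. This is clear for $k\le0$ and for $n=1$. Otherwise let $\tau$ be the first interval. If $\tau>s$, the probability is zero. If $\tau\le s$, induction on $n$ bounds it by
\[
p(\tau)\Pr[V(n-1,s-\tau)\ge k-1]+\beta(\tau)\Pr[V(n-1,s-\tau)\ge k].
\]
This is the probability of at least $k$ successes for $n$ fixed intervals with sum $s$, so the claim follows.

Conditioned on the initial PU state, the interruption process and its own randomization, a policy is such a rule. This proves \eqref{eq:hard}. For periodic sensing with $T_s=s/n$ we have $T_w=NT_s$, and $N\le n$ exactly when the first $n$ trials contain at least $K$ successes.
\end{proof}

The right side of \eqref{eq:hard} is the periodic-sensing distribution function of \cite{Usman}, evaluated at the deadline with $T_s=s/n$. Under a hard budget, that formula cannot be improved.

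\subsection{Average Budget}
\label{sec:avg}

Fix $\omega>\lambda$, let $s=\omega m$, and define
\begin{equation}
N^*(m,E)=\inf\left\{\Ex N:\ \Pr[T_w>\omega m]\le e^{-Em}\right\},\qquad E_c=\left(\sqrt{\omega/\lambda}-1\right)^2 ,
\end{equation}
where the infimum is over all policies. As we will see, $E_c$ is the miss exponent of continuous sensing. For $0\le E\le E_c$, let $w_*$ be the larger root of
\begin{equation}
w^2-(\omega+\lambda-\lambda E)\,w+\lambda\omega=0 .
\label{eq:wstar}
\end{equation}
It decreases from $\omega$ at $E=0$ to $\sqrt{\lambda\omega}$ at $E=E_c$. Let $-a_1=-2.338\ldots$ be the largest zero of the Airy function $\Ai$.

\begin{theorem}
\label{thm:avg}
Fix $\lambda,\mu>0$, $\omega>\lambda$ and $0<E<E_c$. As $m\to\infty$,
\begin{equation}
N^*(m,E)=F(E)\,m+A(E)\,m^{1/3}+o(m^{1/3}),
\end{equation}
where
\begin{align}
F(E)&=c(w_*)-\lambda^2E\int_{w_*}^\infty\frac{\theta(w)}{(w-\lambda)^2}\,dw, \label{eq:F}\\
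A(E)&=a_1\,(\lambda^2E)^{1/3}\int_{w_*}^\infty\frac{c''(w)\,v(w)^{2/3}}{w-\lambda}\,dw>0. \label{eq:A}
\end{align}
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}. Here we introduce the objects that both proofs use.

\subsubsection{The reserve of waiting time}
Let $x$ denote the remaining work, which runs from $m$ down to $0$. The \emph{slack} $Y(x)$ is $s$ minus the total duration of the waiting slots that begin at work levels $x$ or above. No policy can recover from a shortage of slack better than continuous sensing can.

\begin{lemma}
\label{lem:reserve}
There is an absolute constant $c_0>0$ with the following property. Let $x,u>0$. Under any policy, given any history in which the SU holds the channel with remaining work $x$ and slack at most $\lambda u$, the conditional miss probability is at least
\begin{equation}
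\frac{c_0\,x}{(1+\sqrt{xu})^2}\,e^{-(\sqrt u-\sqrt x)^2}.
\end{equation}
\end{lemma}

\begin{proof}
Each later waiting slot is at least as long as the PU on period that starts it. These on periods are independent exponentials with mean $\lambda$, and their number is an independent Poisson variable $P_x$ with mean $x$. Their sum exceeds $\lambda u$ with probability $\Pr[P_x>P_u]$, where $P_u$ is an independent Poisson variable with mean $u$. With $j=\lfloor\sqrt{xu}\rfloor$, this is at least
\[
\Pr[P_x=j+1]\Pr[P_u=j]=\frac{x}{j+1}\,e^{-(\sqrt u-\sqrt x)^2}\left(\frac{e^{-\sqrt{xu}}(\sqrt{xu})^j}{j!}\right)^2 .
\]
By Stirling's formula, the last factor is at least a constant times $(1+\sqrt{xu})^{-1}$.
\end{proof}

Put $\ell=Em$. Lemma~\ref{lem:reserve} forces a policy with miss probability $e^{-\ell}$ to keep its slack, with high probability and up to $O(\log m)$, above the concave curve
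\begin{equation}
b_\ell(x)=\lambda\left(\sqrt x+\sqrt\ell\right)^2 .
\end{equation}

\subsubsection{The planned slack}
The tangent to $b_\ell$ with slope $w>\lambda$ touches it at $x=\lambda^2\ell/(w-\lambda)^2$ and has intercept $\lambda\ell w/(w-\lambda)$. It passes through the starting point $(m,\omega m)$ exactly when
\begin{equation}
\omega=w+\frac{\lambda Ew}{w-\lambda},
\label{eq:tangent}
\end{equation}
which is \eqref{eq:wstar}. Since $w_*>\sqrt{\lambda\omega}>\lambda(1+\sqrt E)$, the contact point of the tangent with slope $w_*$ is $x_*=\xi_*m$ with $\xi_*=\lambda^2E/(w_*-\lambda)^2<1$. Define
\begin{equation}
w(x)=\max\left\{w_*,\ \lambda\left(1+\sqrt{\ell/x}\right)\right\},\qquad y(x)=s-\int_x^m w(t)\,dt .
\label{eq:plan}
\end{equation}
The curve $y$ follows the tangent on $[x_*,m]$ and equals $b_\ell$ on $[0,x_*]$. To follow it on average, the SU gives a slot at level $x$ the mean duration $w(x)$. So the plan starts with a constant sensing period, and then senses \emph{less} often as the packet nears completion and the reserve is released. For $u>w_*$ the set $\{x:w(x)>u\}$ has length $\lambda^2\ell/(u-\lambda)^2$. By Fubini's theorem, the cost of the plan is
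\begin{equation}
\int_0^m c(w(x))\,dx=F(E)\,m .
\label{eq:first}
\end{equation}

\subsubsection{The cost of fluctuations}
The actual slack is random. Keeping it far above $b_\ell$ wastes waiting time, while keeping it close requires large changes of the period, which are costly because $c$ is convex. The proofs show that the right scale for the distance, for $0<x\le x_*$, is
\begin{equation}
\rho_0(x)=\left(\frac{v^2}{2|w'(x)|}\right)^{1/3}=m^{1/3}r_0(x/m),\qquad r_0=\frac{(\lambda^2Ev^2)^{1/3}}{w-\lambda}.
\label{eq:rho}
\end{equation}
Here $w=w(x)$ and $v=v(w(x))$ depend only on $x/m$, and we used $|w'(x)|=(w-\lambda)^3/(2\lambda^2\ell)$. Write $\theta_x=\theta(w(x))$ and $\dot\theta_x=d\theta_x/dx=c''|w'|\ge0$. Then \eqref{eq:rho} and a change of variable give
\begin{equation}
\frac{c''v^2}{2\rho_0^2}=\dot\theta_x\rho_0,\qquad a_1\int_0^{x_*}\dot\theta_x\rho_0\,dx=A(E)\,m^{1/3}.
\label{eq:second}
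\end{equation}

\section{Application to the Design of Sensing Strategies}
\label{sec:app}

For $B>0$, let $E^*(B)$ be the supremum of all $E\ge0$ such that, for all large $m$, some policy has $\Ex N\le Bm$ and $\Pr[T_w>\omega m]\le e^{-Em}$. Let $B_c=F(E_c)$, as given by \eqref{eq:F}. Note that $B_c<c(\sqrt{\lambda\omega})<\infty$.

\begin{corollary}
\label{cor:rel}
For $\omega>\lambda$, the function $F$ increases strictly from $c(\omega)$ to $B_c$ on $[0,E_c]$, and
\begin{equation}
E^*(B)=\begin{cases}0,& B\le c(\omega),\\ F^{-1}(B),& c(\omega)<B<B_c,\\ E_c,& B\ge B_c.\end{cases}
\end{equation}
\end{corollary}

\begin{proof}
$F$ is continuous on $[0,E_c]$. Differentiating \eqref{eq:tangent} gives $(1-\xi_*)\,dw_*/dE=-\lambda w_*/(w_*-\lambda)$. Since $\theta$ decreases,
\[
F'(E)=\frac{\lambda w_*\theta(w_*)}{w_*-\lambda}-\lambda^2\int_{w_*}^\infty\frac{\theta(w)}{(w-\lambda)^2}\,dw>\lambda\theta(w_*)>0 .
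\]
By Theorem~\ref{thm:avg}, an exponent $E\in(0,E_c)$ is achievable if $F(E)<B$ and is not achievable if $F(E)\ge B$. Lemma~\ref{lem:reserve} with $x=m$ and $u=\omega m/\lambda$ excludes $E>E_c$.
\end{proof}

We now compare with a fixed period $T_s$, whose mean slot duration is $w=T_s/p(T_s)$. It has $\Ex N=c(w)m+O(1)$. Apart from the initial slot, $T_w$ is compound Poisson, so by Cram\'er's theorem the miss exponent is
\begin{equation}
E_{\rm per}=\max_{\zeta\ge0}\left\{\zeta\omega-\Ex e^{\zeta D}+1\right\}.
\end{equation}
For continuous sensing, $\Ex e^{\zeta D}$ is replaced by $(1-\lambda\zeta)^{-1}$ and the maximum is $E_c$. A periodically sensed slot is almost surely longer than the on period that starts it. Hence $E_{\rm per}<E_c$ for every $T_s>0$. By Theorem~\ref{thm:hard}, a hard budget proportional to $m$ cannot reach $E_c$ either.

Suppose $\omega>w$. The inequality $\Ex e^{\zeta D}\ge1+\zeta w+\zeta^2v/2$ gives
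\begin{equation}
E_{\rm per}\le\frac{(\omega-w)^2}{2v(w)} .
\label{eq:perbound}
\end{equation}
At the same average budget, adaptive sensing gives
\begin{equation}
E^*(c(w))>(\omega-w)\left(\frac1\lambda-\frac1w\right)\ \text{ if } \omega<\frac{w^2}{\lambda},\qquad E^*(c(w))=E_c\ \text{ if }\omega\ge\frac{w^2}{\lambda}.
\label{eq:adbound}
\end{equation}
In the first case, the displayed exponent has $w_*=w$ by \eqref{eq:tangent}, and $F<c(w_*)$. In the second case, $c(w)\ge c(\sqrt{\lambda\omega})>B_c$. The ratio $E^*(c(w))/E_{\rm per}$ therefore tends to infinity as $\omega\downarrow w$.

Table~\ref{tab} evaluates these bounds for channel and sensing parameters used in \cite{Usman}. The entries are exponents for long packets, and are not estimates for a particular small $m$.

\begin{table}[h]
\centering
\caption{Miss exponents for $\lambda=3$, $\mu=2$ and the average budget of $T_s=0.5$ ($w\approx3.668$, $c(w)\approx7.34$)}
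\label{tab}
\begin{tabular}{cccc}
\hline
$\omega$ & Periodic, by \eqref{eq:perbound} & Best adaptive, by \eqref{eq:adbound} & Continuous, $E_c$\\
\hline
$3.8$ & $\le0.00035$ & $\ge0.0079$ & $0.0157$\\
$4.0$ & $\le0.0022$ & $\ge0.0201$ & $0.0239$\\
$4.5$ & $\le0.0138$ & $0.0505$ & $0.0505$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
\label{sec:concl}

We determined how far adaptive sensing can improve the deadline performance of one work-preserving packet over a perfectly sensed Markov channel. Under a hard budget, the periodic-sensing distribution of \cite{Usman} is already optimal. Under an average budget and for long packets, the least cost is that of a plan that follows a tangent to the continuous-sensing reserve curve and then the curve itself, plus an explicit cube-root term. Our analysis does not cover sensing errors, a limit on the peak sensing rate, or several packets sharing a queue.

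\appendices

\section{Cost of One Slot and of a Packet}
\label{app:tools}

In this appendix, we bound the cost of an arbitrary sensing rule within one slot, and then give an identity that adds up the slots. The functions $\theta,\phi,c'',v$ are evaluated at $w$.

\begin{lemma}
\label{lem:slot}
Let a waiting slot be sensed by any rule whose number of operations $M$ and duration $D$ have finite means.
\begin{enumerate}
\item[(a)] For every $w>\lambda$, $\Ex[M+\theta D]\ge\phi$.
\item[(b)] Let $I\subset(\lambda,\infty)$ be compact and $C_0>0$. There are $C,\epsilon_0>0$, depending only on $I,C_0,\lambda,\mu$, such that the following holds. If $w\in I$, $\epsilon\le\epsilon_0$, and $f\in C^4(\mathbb R)$ satisfies $|f^{(j)}|\le C_0\epsilon^j$ for $1\le j\le4$, then
\begin{equation}
\Ex[M+\theta D+f(D)-f(0)]\ge\phi+wf'(0)-\frac{f'(0)^2}{2c''}+\frac v2f''(0)-C\epsilon^3\,\Ex M .
\end{equation}
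\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_w$ be the period with mean slot duration $w$. Without an argument, $p,p',q$ are evaluated at $\tau_w$. Put $g(\tau)=1+\theta\tau-\phi\,p(\tau)$. This function is convex, and \eqref{eq:derivs} gives
\[
g(\tau_w)=g'(\tau_w)=0,\qquad g''(\tau_w)=\nu p'/q .
\]
Hence $g\ge0$. Let $\tau_1,\dots,\tau_M$ be the intervals used. Exactly one operation succeeds, so $\Ex\sum_{i\le M}p(\tau_i)=1$, and
\begin{equation}
\Ex[M+\theta D]-\phi=\Ex\sum_{i\le M}g(\tau_i).
\label{eq:gsum}
\end{equation}
This proves (a).

For (b), define
\[
k(t)=wf'(t)-\frac{f'(t)^2}{2c''}+\frac v2f''(t),\qquad J_t(\tau)=f(t+\tau)-f(t)+\beta(\tau)k(t+\tau)-k(t).
\]
Let $t_i=\tau_1+\dots+\tau_i$. On $\{i\le M\}$, the $i$th increment of the sequence $f(t_i)+k(t_i)\mathbf 1\{i<M\}$ has conditional mean $J_{t_{i-1}}(\tau_i)$. The increments are $O(1+\tau_i)$, so we may sum them to get
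\begin{equation}
\Ex[f(D)-f(0)]-k(0)=\Ex\sum_{i\le M}J_{t_{i-1}}(\tau_i).
\label{eq:jsum}
\end{equation}
By \eqref{eq:gsum} and \eqref{eq:jsum}, it suffices to show that $g(\tau)+J_t(\tau)\ge-C\epsilon^3$ for all $t,\tau\ge0$.

Uniformly in $t$ and $\tau$, we have $k=O(\epsilon)$, $k'=wf''+O(\epsilon^3)$, $k''=O(\epsilon^3)$, and $J_t',J_t''=O(\epsilon)$. Write $\alpha=f'(t)$. Taylor expansion gives
\[
J_t(\tau_w)=\alpha(\tau_w-pw)+f''(t)\left[\frac{\tau_w^2}{2}+(1-p)w\tau_w-\frac{pv}{2}\right]+\frac{p\alpha^2}{2c''}+O(\epsilon^3).
\]
The first two terms vanish, because $\tau_w=pw$ and $v=w^2(2-p)$. Similarly,
\[
J_t'(\tau_w)=\alpha(1-p'w)+O(\epsilon^2)=\alpha q/p+O(\epsilon^2).
\]
Let $\tau=\tau_w+d$. By convexity, $g(\tau)\ge c_1\min(d^2,|d|)$ for some $c_1>0$, uniformly in $w\in I$. Also $J_t(\tau)\ge-O(\epsilon^3)-O(\epsilon)|d|$. These two bounds settle the case $|d|\ge C_1\epsilon$, for a large constant $C_1$ and $\epsilon\le1/C_1$. For $|d|<C_1\epsilon$, the formula for $c''$ in \eqref{eq:derivs} gives
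\[
g(\tau)+J_t(\tau)=\frac{\nu p'}{2q}d^2+\frac{\alpha q}{p}d+\frac{p\alpha^2}{2c''}+O(\epsilon^3)=\frac{\nu p'}{2q}\left(d+\frac{\alpha q^2}{\nu pp'}\right)^2+O(\epsilon^3).\qedhere
\]
\end{proof}

Next, call $w(\cdot)$ a \emph{plan} if it is nonincreasing, continuous, piecewise smooth and integrable on $(0,m]$, with $w(m)>\lambda$. Given a plan, put
\[
y(x)=s-\int_x^m w(t)\,dt,\qquad Z(x)=Y(x)-y(x),\qquad \theta_x=\theta(w(x)),\qquad \theta_0=\lim_{x\downarrow0}\theta_x .
\]
Let $h(x,z)$ be continuous, and continuously differentiable except at finitely many values of $x$. Assume that $h_z$ is bounded and that $h$ and $h_x$ grow at most linearly in $z$, uniformly in $x$. Let $\Ex_x$ denote expectation over a slot that begins at level $x$, given the history before it, and let $Z$ be the value just before that slot. Define
\begin{equation}
L(x)=\Ex_x\left[M+\theta_xD+h(x,Z-D)-h(x,Z)\right]-\phi(w(x))+w(x)h_z(x,Z).
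\end{equation}

\begin{lemma}
\label{lem:account}
For a policy with finite $\Ex N$ and $\Ex T_w$,
\begin{equation}
\Ex N=\int_0^mc(w(x))\,dx+\mathcal B+\int_0^m\Ex\left[\dot\theta_xZ-h_x(x,Z)+L(x)\right]dx .
\label{eq:account}
\end{equation}
Here $\mathcal B=\Ex\left[N_0-\theta_mZ(m)+\theta_0Z(0)+h(m,Z(m))-h(0,Z(0))\right]$, and $N_0$ is the number of operations in the initial slot, if there is one.
\end{lemma}

\begin{proof}
Follow the sum of $h(x,Z)-\theta_xZ$ and the number of operations so far, as $x$ decreases. Between interruptions $Z$ grows at rate $w(x)$, so the sum changes at rate $\dot\theta_xZ-\theta_xw-h_x+wh_z$. At an interruption it jumps by $M+\theta_xD+h(x,Z-D)-h(x,Z)$. Interruptions have unit rate, so the expected total of the jumps is the expected integral over $x$ of their conditional mean $L+\phi-wh_z$. All terms are integrable by assumption. Since $\phi-\theta_xw=c$, we obtain \eqref{eq:account}.
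\end{proof}

\section{Lower Bound in Theorem~\ref{thm:avg}}
\label{app:lower}

In this appendix, we bound $\Ex N$ from below for any policy with miss probability at most $e^{-\ell}$. We may assume $\Ex N\le(F(E)+1)m$. We use the plan \eqref{eq:plan}. Implied constants do not depend on $m$ or on the policy, and $z^-=\max(-z,0)$.

\emph{Step 1: Truncation.} If the policy ever chooses an interval that would take the total wait beyond $s$, let it instead sense with period $\lambda$ from that moment until the packet is complete. This happens only on histories where the original policy misses, so it has probability at most $e^{-\ell}$. The change adds at most $O(me^{-\ell})$ to $\Ex N$, and this event contributes $O(me^{-\ell})$ to the new $\Ex T_w$. It suffices to bound $\Ex N$ for the modified policy, to which Lemma~\ref{lem:account} applies.

\emph{Step 2: The slack rarely falls below the plan.} Let $1\le x\le x_*$ and $\ell'=\ell-3\log m$. Then $y(x)-b_{\ell'}(x)=O(\log m)$. If the original policy reaches level $x$ with $Y(x)\le b_{\ell'}(x)$, then by Lemma~\ref{lem:reserve} its conditional miss probability is at least a constant times $m^{-2}e^{-\ell'}=me^{-\ell}$. This event therefore has probability $O(1/m)$.

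When the truncation does not occur, the two policies agree and $Y\ge0$, so $Z^-\le s$. Hence $\Ex Z(x)^-=O(\log m)$ for the modified policy. For $x<1$ we use $\Ex Z(x)^-=O(m)$, together with the fact that $\theta_1$ is exponentially small in $\sqrt m$. For $x>x_*$ we have $\dot\theta_x=0$. Since $\int_0^m\dot\theta_x\,dx=\theta(w_*)$, we conclude that
\begin{equation}
\int_0^m\dot\theta_x\,\Ex Z(x)^-\,dx=O(\log m).
\label{eq:neg}
\end{equation}

\emph{Step 3: A test function.} Fix $\eta\in(0,1)$. For $u\ge0$ and a constant $\sigma>0$, let
\[
\psi(u)=\Ai(u-a_1+\eta)+\sigma,\qquad H(u)=-\log\psi(u).
\]
Put $t(u)=1-\sigma/\psi(u)\in(0,1)$. The equation $\Ai''(z)=z\Ai(z)$ gives
\[
u+H''-H'^2=u-\psi''/\psi=(1-t)u+t(a_1-\eta).
\]
This is at least $a_1-\eta$ for $u\ge a_1$. We choose $\sigma$ so small that it is at least $a_1-2\eta$ on $[0,a_1]$. Extend $H$ smoothly to $\mathbb R$ so that it is constant on $(-\infty,-1]$. Then $H$, each of its derivatives, and $uH'(u)$ are bounded. So there is $C\ge1$ with
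\begin{equation}
u+H''(u)-H'(u)^2\ge a_1-2\eta-Cu^-\qquad\text{for all }u\in\mathbb R .
\label{eq:sub}
\end{equation}
Let $\chi$ be a smooth function with values in $[0,1]$ and compact support in $(0,\xi_*)$. Set
\[
h(x,z)=\chi(x/m)\,v\,c''\,H\big(z/\rho_0(x)\big),
\]
with $v$ and $c''$ evaluated at $w(x)$, and $h=0$ off the support of $\chi$. On that support, $w(x)$ lies in a fixed compact set. We have $h_x=O(1/m)$ and $\partial_z^jh=O(m^{-j/3})$.

\emph{Step 4: Summation.} On the support of $\chi$, apply Lemma~\ref{lem:slot}(b) with $f(t)=h(x,Z-t)$ and $\epsilon=m^{-1/3}$. With $U=Z/\rho_0$, it follows from \eqref{eq:second} that
\[
L(x)+O(1/m)\,\Ex_xM\ \ge\ \frac v2h_{zz}-\frac{h_z^2}{2c''}=\dot\theta_x\rho_0\left[\chi H''(U)-\chi^2H'(U)^2\right].
\]
Using $\chi^2\le\chi$, $(1-\chi)U\ge-(1-\chi)U^-$ and \eqref{eq:sub}, we obtain
\[
\dot\theta_xZ+L(x)\ge(a_1-2\eta)\,\chi\,\dot\theta_x\rho_0-C\dot\theta_xZ^--O(1/m)\,\Ex_xM .
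\]
Off the support of $\chi$, the same inequality holds with first term zero, by Lemma~\ref{lem:slot}(a).

We insert this into \eqref{eq:account}. We have $\int_0^m\Ex[\Ex_xM]\,dx\le\Ex N=O(m)$. Also $\mathcal B\ge0$, because $\theta_0=0$, $Z(m)\le0$, and $h$ vanishes at $x=0$ and $x=m$. With \eqref{eq:first} and \eqref{eq:neg}, this gives
\[
\Ex N\ge F(E)m+(a_1-2\eta)\int_0^{x_*}\chi(x/m)\,\dot\theta_x\rho_0\,dx-O(\log m).
\]
The integral is $m^{1/3}$ times a number that does not depend on $m$. Let $m\to\infty$, and then let $\chi\uparrow1$ on $(0,\xi_*)$ and $\eta\downarrow0$. By \eqref{eq:second},
\[
\liminf_{m\to\infty}m^{-1/3}\left(N^*(m,E)-F(E)m\right)\ge A(E).
\]

\section{Upper Bound in Theorem~\ref{thm:avg}}
\label{app:upper}

In this appendix, we construct a policy with two modes. The nominal mode determines the expected cost, and the fast mode secures the miss probability. Fix $\eta\in(0,1/2)$ and let $m$ be large. The notation $\tO$ hides powers of $\log m$. Implied constants may depend on $\eta$, but not on $x$ or $z$.

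\emph{Step 1: The plan and the scale.} With $w$ and $y$ from \eqref{eq:plan}, let
\[
\tilde w(x)=\min\{w(x),\log^2m\}-m^{-0.68},\qquad \tilde y(x)=s-\int_x^m\tilde w(t)\,dt .
\]
Since $\theta$ is bounded and decays exponentially,
\begin{equation}
\int_0^mc(\tilde w(x))\,dx\le F(E)m+O(m^{0.32}).
\label{eq:plancost}
\end{equation}
We have $\tilde y(x)\ge y(x)+m^{0.32}(1-x/m)$ and $y\ge b_\ell$. For $x\ge(x_*+m)/2$, the gap $y-b_\ell$ is at least a positive constant times $m$. Hence $\tilde y-b_\ell$ is at least a positive constant times $m^{0.32}$ on $[0,m]$. The slope of $\tilde y$ is at most $\log^2m$, and the slope of $b_\ell$ is bounded on $[m-1,m+1]$. It follows that
\begin{equation}
\tilde y(x)\ge b_\ell(x+1)+3m^{0.31},\qquad 0\le x\le m .
\label{eq:room}
\end{equation}
From now on $Z=Y-\tilde y$, and $\theta_x,c'',v,L$ refer to the plan $\tilde w$.

The function $r_0$ in \eqref{eq:rho} is smooth and positive on $(0,\xi_*]$, and it tends to infinity at $0$ because $v\ge w^2$. Define
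\[
r(\xi)=\begin{cases}(1-\eta)\min\{r_0(\xi),1/\eta\},&\xi\le\xi_*,\\ r(\xi_*)+(\xi-\xi_*)/\eta,&\xi>\xi_*,\end{cases}\qquad \rho(x)=m^{1/3}r(x/m),\qquad G(x)=\frac{c''v^2}{2\rho^2}.
\]
Then $r$ is Lipschitz, piecewise smooth, bounded, and bounded away from zero. Wherever $\tilde w'\ne0$, we have $\tilde w'=w'$ and $v(\tilde w)/v(w)\to1$ uniformly. There $\rho^3\le(1-\eta)^3\rho_0^3\le v^2/(2|\tilde w'|)$. Consequently
\begin{equation}
\dot\theta_x\,\rho(x)\le G(x)\quad\text{for almost every }x .
\label{eq:Gbound}
\end{equation}
The function $c''v^2$ is bounded, and $r$ is bounded below uniformly in $\eta$. Bounded convergence and \eqref{eq:second} give
\begin{equation}
\lim_{\eta\downarrow0}\ \lim_{m\to\infty}\ a_1m^{-1/3}\int_0^mG(x)\,dx=A(E).
\label{eq:Glimit}
\end{equation}

\emph{Step 2: The policy.} For $u>0$, let $R_0(u)=\Ai'(u-a_1)/\Ai(u-a_1)$, the drift of \cite{Ferrari}. It satisfies
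\[
-R_0'=R_0^2+a_1-u,\qquad R_0(0+)=+\infty,\qquad R_0(u)\sim-\sqrt u\ \text{ as }u\to\infty .
\]
Put $\Gamma=m^{0.05}$. Let $R$ be $R_0$ clipped to $[-\Gamma,\Gamma]$, with $R(u)=\Gamma$ for $u\le0$. Where $|R_0|\le\Gamma$ we have $u=O(\Gamma^2)$, so $R$ is Lipschitz with constant $O(\Gamma^2)$. Almost everywhere,
\begin{equation}
-R'(u)\le S(u):=R(u)^2+a_1-\min\{u^+,\Gamma^2\}.
\label{eq:super}
\end{equation}
Indeed, this follows from the equation for $R_0$ where $|R|<\Gamma$, and from $S\ge a_1$ elsewhere. The function $S$ is $O(\Gamma^2)$ and has Lipschitz constant $O(\Gamma^3)$. There is also a constant $u_0>0$ with $R\le-1$ on $[u_0,\infty)$.

The policy operates as follows.
\begin{itemize}
\item \emph{Nominal mode.} When a slot begins at level $x$, compute $U=Z/\rho(x)$. Sense throughout the slot with the period whose mean slot duration is
\begin{equation}
\tilde w(x)+d,\qquad d=-\frac{v\,R(U)}{\rho(x)} .
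\end{equation}
For the initial slot, use $x=m$ and $Z=0$.
\item \emph{Fast mode.} Before choosing each interval, compare the current slack with $\tilde y(x)-m^{0.31}$. If it is smaller, sense with period $1/m$ for the rest of the packet.
\end{itemize}
We have $d=\tO(\Gamma m^{-1/3})$. So every nominal period is at most $2\log^2m$, and its success probability is bounded away from zero. In particular, $\Ex_x[D^3e^{|\gamma|D}]=\tO(1)$ whenever $\gamma=O(\Gamma m^{-1/3})$.

\emph{Step 3: The miss probability.} Each nominal interval starts with slack at least $\tilde y(x)-m^{0.31}$, and $Z$ increases during transmission. So the slack is at least $\tilde y(x)-2m^{0.31}$ up to and including the moment of a switch to the fast mode. If there is no switch, the deadline is met, by \eqref{eq:room}. If the switch occurs at level $x$, put $x'=x+1$. By \eqref{eq:room}, the slack is then at least $b_\ell(x')+m^{0.31}$.

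At the switch the PU is known to be on. The remaining wait $T$ therefore consists of independent fast slots, whose number is one plus a Poisson variable with mean $x$. A fast slot is distributed as an exponential variable with mean $\lambda_0=-1/(m\log\beta(1/m))=\lambda+O(1/m)$, rounded up to a multiple of $1/m$. Choose $\zeta$ with $\lambda_0\zeta=\sqrt\ell/(\sqrt{x'}+\sqrt\ell)$. Then $\zeta$ lies between two positive constants, and the moment generating function of a fast slot at $\zeta$ satisfies
\[
\Phi\le e^{\zeta/m}\left(1+\sqrt{\ell/x'}\right).
\]
Hence
\[
\log\Ex e^{\zeta T}=\log\Phi+x(\Phi-1)\le x'(\Phi-1)\le\sqrt{\ell x'}+O(1).
\]
On the other hand, $\zeta b_\ell(x')=\sqrt{\ell x'}+\ell+O(1)$. By Markov's inequality, the conditional miss probability is at most $\exp(-\ell-\zeta m^{0.31}+O(1))\le e^{-\ell}$. The policy is thus feasible.

\emph{Step 4: Deviations from the plan.} In this step and the next, we study the process that never leaves the nominal mode. It agrees with the actual policy until the switch. For $\gamma=O(\Gamma m^{-1/3})$, the drift of $e^{\gamma Z}$ per unit of completed work is
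\[
e^{\gamma Z}\left[\gamma\tilde w+\Ex_xe^{-\gamma D}-1\right]=e^{\gamma Z}\,\gamma v\left[\frac{R(U)}{\rho}+\gamma\left(\frac12+o(1)\right)\right].
\]
Let $\bar\rho=\max_x\rho(x)$. For $\gamma=1/\bar\rho$, the drift is nonpositive when $U\ge u_0$, and otherwise $e^{\gamma Z}\le e^{u_0}$. For $\gamma=-\Gamma/\bar\rho$, it is nonpositive when $U\le0$, and otherwise $e^{\gamma Z}\le1$. In both cases the drift is at most $1$ for large $m$. Thus $e^{\gamma Z(x)}+x$ is a nonnegative supermartingale as $x$ decreases, with initial mean at most $m+2$.

The ratio $\bar\rho/\rho(x)$ is bounded. Jensen's and Markov's inequalities therefore give, uniformly in $x$,
\begin{equation}
\Ex|U|=O(\log m),\qquad \Ex(U-\Gamma^2)^+=o(1).
\label{eq:moments}
\end{equation}
The maximal inequality gives
\[
\Pr[\text{switch}]\le\Pr\Big[\inf_xZ(x)\le-m^{0.31}\Big]\le(m+2)\exp\left(-\Gamma m^{0.31}/\bar\rho\right).
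\]
This is smaller than every power of $1/m$, since $0.05+0.31>1/3$. After a switch, the expected number of further operations is at most $(m+1)/p(1/m)=O(m^2)$. So the fast mode adds $o(1)$ to $\Ex N$.

\emph{Step 5: The nominal cost.} We apply Lemma~\ref{lem:account} with the plan $\tilde w$ and
\[
h(x,z)=v\,c''\,H\big(z/\rho(x)\big),\qquad H(u)=-\int_0^uR(t)\,dt .
\]
Then $h_z=c''d$. The slot is sensed periodically with mean duration $\tilde w+d$, so
\[
\Ex_x[M+\theta_xD]-\phi=c(\tilde w+d)-c(\tilde w)+\theta_xd=\tfrac12c''d^2+\tO(\Gamma^3/m).
\]
By \eqref{eq:super}, $H(u-\delta)\le H(u)-\delta H'(u)+\frac12\delta^2S(u)+O(\Gamma^3\delta^3)$ for all $u$ and all $\delta\ge0$. Also $\Ex_xD^2=v+\tO(\Gamma m^{-1/3})$. Therefore
\[
\Ex_x[h(x,Z-D)-h(x,Z)]+\tilde wh_z\le-c''d^2+G\,S(U)+\tO(\Gamma^3/m).
\]
Since $\frac12c''d^2=GR(U)^2$, adding the last two displays gives
\[
L(x)\le G\left[a_1-\min\{U^+,\Gamma^2\}\right]+\tO(\Gamma^3/m).
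\]
By \eqref{eq:Gbound}, $\dot\theta_xZ\le GU^+$. With \eqref{eq:moments}, we obtain
\begin{equation}
\Ex\left[\dot\theta_xZ+L(x)\right]\le(a_1+o(1))\,G(x)+\tO(\Gamma^3/m).
\label{eq:rate}
\end{equation}

It remains to bound the other terms of \eqref{eq:account}. Both $|H(u)|$ and $|uH'(u)|$ are at most $\Gamma|u|$. Moreover $\tilde w'=\tO(1/m)$ and $\rho'/\rho=O(1/m)$. By \eqref{eq:moments}, $\Ex|h|=\tO(\Gamma)$ and $\Ex|h_x|=\tO(\Gamma/m)$. Next, $\Ex N_0$ and $\Ex|Z(m)|$ are $O(1)$, and $\theta_0Z(0)\le\theta(\log^2m-1)\,s=o(1)$. So $\mathcal B\le\tO(\Gamma)$.

Combining these bounds with \eqref{eq:plancost}, \eqref{eq:rate} and Step 4, the actual policy satisfies
\[
\Ex N\le F(E)m+(a_1+o(1))\int_0^mG(x)\,dx+O(m^{0.32})+\tO(m^{0.15}).
\]
Let $m\to\infty$ and then $\eta\downarrow0$. By \eqref{eq:Glimit},
\[
\limsup_{m\to\infty}m^{-1/3}\left(N^*(m,E)-F(E)m\right)\le A(E).
\]
Together with Appendix~\ref{app:lower}, this proves Theorem~\ref{thm:avg}.

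\begin{thebibliography}{16}

\bibitem{Borgonovo}
F.~Borgonovo, M.~Cesana, and L.~Fratta, ``Throughput and delay bounds for cognitive transmissions,'' in \emph{Advances in Ad Hoc Networking}, Springer, 2008, pp.~179--190.

\bibitem{Usman}
M.~Usman, H.-C. Yang, and M.-S. Alouini, ``Extended delivery time analysis for cognitive packet transmission with application to secondary queuing analysis,'' \emph{IEEE Trans. Wireless Commun.}, vol.~14, 2015. arXiv:1409.1628.

\bibitem{Usman2}
M.~Usman, H.-C. Yang, and M.-S. Alouini, ``Extended delivery time analysis for non-work-preserving packet transmission in cognitive environment,'' arXiv:1409.0911, 2014.

\bibitem{Kim}
H.~Kim and K.~G. Shin, ``Efficient discovery of spectrum opportunities with MAC-layer sensing in cognitive radio networks,'' \emph{IEEE Trans. Mobile Comput.}, vol.~7, no.~5, 2008.

\bibitem{Mehanna}
O.~Mehanna and A.~Sultan, ``Inter-sensing time optimization in cognitive radio networks,'' arXiv:1007.1194, 2010.

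\bibitem{Zhang}
C.~Zhang and K.~G. Shin, ``What should secondary users do upon incumbents' return?'' \emph{IEEE J. Sel. Areas Commun.}, vol.~31, no.~3, 2013.

\bibitem{Habachi}
O.~Habachi, Y.~Hayel, and R.~El-Azouzi, ``Optimal energy-delay tradeoff for opportunistic spectrum access in cognitive radio networks,'' arXiv:1610.00044, 2016.

\bibitem{Chen}
S.~Chen, L.~Tong, and Q.~Zhao, ``Delay optimal multichannel opportunistic access,'' arXiv:1108.0128, 2011.

\bibitem{Burnashev}
M.~V. Burnashev, ``Data transmission over a discrete channel with feedback. Random transmission time,'' \emph{Probl. Inf. Transm.}, vol.~12, no.~4, 1976.

\bibitem{Sahai}
A.~Sahai, ``Why block length and delay behave differently if feedback is present,'' arXiv:cs/0610138, 2006.

\bibitem{Ferrari}
P.~L. Ferrari and H.~Spohn, ``Constrained Brownian motion: Fluctuations away from circular and parabolic barriers,'' \emph{Ann. Probab.}, vol.~33, no.~4, pp.~1302--1325, 2005.

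\bibitem{Groeneboom}
P.~Groeneboom, ``Brownian motion with a parabolic drift and Airy functions,'' \emph{Probab. Theory Related Fields}, vol.~81, pp.~79--109, 1989.

\bibitem{Fleming}
W.~H. Fleming, ``Exit probabilities and optimal stochastic control,'' \emph{Appl. Math. Optim.}, vol.~4, pp.~329--346, 1978.

\bibitem{Berry}
R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, pp.~1135--1149, 2002.

\bibitem{Qu}
T.~Qu and S.~M. Varma, ``Efficiency-reward trade-off in queues with dynamic arrivals,'' arXiv:2602.00351, 2026.

\bibitem{Marshall}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

\end{thebibliography}

\end{document}
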